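# Certifying Point Cloud Models against General Rotations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A point cloud classifier smoothed with Gaussian noise can be certified against all rotations of bounded angle by testing it at finitely many sampled rotations. This is the general rotation theorem of the TPC framework (Chu, Li and Li, 2022). Its proof composes two rotations in axis-angle form and estimates the resulting angle through a chain of trigonometric inequalities. In this paper, we give a self-contained proof in which the geometry takes one derivative and one completed square. The idea is to match a rotation of angle $\theta$ with a sample of angle close to $\theta\cos\epsilon$, where $\epsilon$ is the resolution of the sampled axes. The argument covers the whole statement, including samples that lie outside the certified range. It also lowers the required margin from $\pi\sqrt{\delta^2/4+\epsilon^2R^2/8}\,\|x\|_2$ to $\sqrt{\delta^2+R^2\sin^2\epsilon}\,\|x\|_2$ whenever $\epsilon\le\pi/2$.

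## 1. Introduction

Classifiers of 3D point clouds can be misled by rotating their input. Rotations about one fixed axis are easy to certify, because their angles add. Rotations about arbitrary axes do not commute. For these, Chu et al. (2022) certify a Euclidean ball around each of finitely many rotated copies of the input, and show that the balls cover every admissible rotation. This is their Theorem 2, the result singled out in their introduction. Their certificates for other transformations are separate statements, which we do not treat.

In this paper, we prove the theorem without the composition formula for rotations and without inverse trigonometric estimates. We represent the rotation with axis $k$ and angle $\theta$ by the vector $\theta k\in\mathbb R^3$. It then suffices to find a sample whose vector is close to $\theta k$.

The obvious candidate is a sample with nearly the same axis and nearly the same angle. For that sample, the errors in axis and angle interact through a cross term. We instead take a sample whose angle is close to $\theta\cos\epsilon$. The two errors are then perpendicular in the worst case, and Pythagoras' theorem finishes the estimate.

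Our **contributions** are the following.

- We give a short proof of the general rotation theorem. It relies on no earlier smoothing theorem and no earlier estimate for rotations.
- We cover the statement as written. The original computation assumes that every sampled angle is at most the attack radius, which the theorem does not require.
- We obtain a smaller threshold from the same argument, under the same assumptions on the samples.

### Related Work

**Certified Robustness by Randomized Smoothing.** Cohen et al. (2019) derived the $\ell_2$ certificate for Gaussian smoothing from the lemma of Neyman and Pearson (1933); see Salman et al. (2019) for soft classifiers. Our Lemma 1 is this result, and the proof we include is the standard Neyman–Pearson argument. Covering a family of transformed inputs by certified balls is the strategy of Li et al. (2021), which Chu et al. (2022) applied to rotations. We keep that strategy. Other certificates for point clouds use linear relaxations (Lorenz et al., 2021), noise in the transformation parameters (Fischer et al., 2021; Pérez et al., 2022), or invariances of the base model (Schuchardt and Günnemann, 2022).

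**Distances between Rotations.** Hartley and Kahl (2009) showed that the angular distance between two rotations is at most the distance between their axis-angle vectors. Yang et al. (2016, Lemma 1 and Theorem 1) used this to bound displacements in point set registration. Our Lemma 2 is the chordal form of that inequality, and we prove it by the textbook Duhamel interpolation between two matrix exponentials. What we add is the choice of sample in Lemma 3. The geometry behind it is elementary, but we know of no earlier use of it for this certificate.

## 2. Rotation Attacks on Point Cloud Models

A point cloud is a tuple $x=(p_1,\dots,p_N)\in\mathcal X=\mathbb R^{N\times3}$, with norm $\|x\|_2=(\sum_i\|p_i\|_2^2)^{1/2}$. Labels belong to a finite set $\mathcal Y$ with at least two elements. The points need not be normalized.

### 2.1. General Rotations

A rotation parameter is a pair $z=(k,\theta)\in S^2\times[0,\infty)$, consisting of a unit axis and an angle. For $v\in\mathbb R^3$, let $[v]$ be the skew-symmetric matrix of the map $p\mapsto v\times p$. The rotation about $k$ by $\theta$ is the orthogonal matrix $e^{[\theta k]}$. It acts on point clouds by

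$$\phi(x,z)=\big(e^{[\theta k]}p_1,\dots,e^{[\theta k]}p_N\big).$$

### 2.2. Attack Set and Sampled Parameters

The adversary may choose any $z\in S^2\times[0,R]$. The certifier examines only a finite set of samples.

**Definition 1.** Let $R,\epsilon,\delta\ge0$. Parameters $z_j=(k_j,\theta_j)\in S^2\times[0,\infty)$, $j=1,\dots,M$, form an **$(\epsilon,\delta)$-net for radius $R$** if for every $k\in S^2$ and $t\in[0,R]$ there is an index $j$ with

$$\angle(k,k_j)\le\epsilon\quad\text{and}\quad|t-\theta_j|\le\delta. \tag{1}$$

Here $\angle(k,k_j)\in[0,\pi]$ is the angle between the axes, which Chu et al. denote by $\langle k,k_j\rangle$. The sampled angles $\theta_j$ may exceed $R$.

## 3. Gaussian Smoothing for Point Cloud Models

The base classifier is given by measurable functions $p(y|\cdot):\mathcal X\to[0,1]$, $y\in\mathcal Y$.

**Definition 2.** Let $\sigma>0$ and let $\xi$ be a standard Gaussian vector in $\mathcal X$. The **smoothed classifier** predicts $\arg\max_y q(y|u)$ at $u\in\mathcal X$, where $q(y|u)=\mathbb E\,p(y|u+\sigma\xi)$.

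We write $\Phi$ for the standard normal distribution function, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$.

**Lemma 1** (Cohen et al., 2019). *Let $p_A,p_B\in[0,1]$ satisfy $q(y_A|u)\ge p_A>p_B\ge\max_{y\ne y_A}q(y|u)$. If*

$$\|u'-u\|_2<\frac\sigma2\big(\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\big),$$

*then $q(y_A|u')>q(y|u')$ for every $y\neq y_A$.*

The proof is in Appendix A.

## 4. Certifying Point Cloud Models against General Rotations

In this section, we state the certificate and the two geometric facts from which it follows.

### 4.1. The Certificate

**Theorem 1** (Chu et al., 2022, Theorem 2). *Let $x\in\mathcal X$, and let $z_1,\dots,z_M$ be an $(\epsilon,\delta)$-net for radius $R$. Suppose that for every $j$ there are $p_A^{(j)},p_B^{(j)}\in[0,1]$ with*

$$q\big(y_A|\phi(x,z_j)\big)\ge p_A^{(j)}>p_B^{(j)}\ge\max_{y\ne y_A}q\big(y|\phi(x,z_j)\big) \tag{2}$$

*and*

$$r_j:=\frac\sigma2\Big(\Phi^{-1}\big(p_A^{(j)}\big)-\Phi^{-1}\big(p_B^{(j)}\big)\Big)\ \ge\ \pi\sqrt{\frac{\delta^2}{4}+\frac{\epsilon^2R^2}{8}}\;\|x\|_2. \tag{3}$$

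*Then, for every $z\in S^2\times[0,R]$, the label $y_A$ is the unique maximizer of $q(\,\cdot\,|\phi(x,z))$.*

The original statement asks for $\theta<R$. The endpoint $\theta=R$ needs no extra work.

### 4.2. Bounding the Interpolation Error

The first fact moves the problem from rotations to vectors in $\mathbb R^3$.

**Lemma 2** (cf. Hartley and Kahl, 2009). *For all $x\in\mathcal X$ and all parameters $z=(k,\theta)$, $z'=(k',\theta')$,*

$$\|\phi(x,z)-\phi(x,z')\|_2\le\|\theta k-\theta'k'\|_2\,\|x\|_2.$$

The second fact finds a nearby sample. Put

$$\rho=\begin{cases}\sqrt{\delta^2+R^2\sin^2\epsilon}&\text{if }\epsilon\le\pi/2,\\ R+\delta&\text{if }\epsilon>\pi/2.\end{cases}$$

**Lemma 3.** *Given an $(\epsilon,\delta)$-net for radius $R$, every $(k,\theta)\in S^2\times[0,R]$ has an index $j$ with*

$$\|\theta k-\theta_jk_j\|_2\le\rho\le\sqrt{2\delta^2+\epsilon^2R^2}.$$

We sketch the argument here and give the full proofs in Appendix B. Let $\epsilon\le\pi/2$. In the worst case the sampled axis makes angle $\epsilon$ with $k$. The perpendicular from $\theta k$ to that axis has length $\theta\sin\epsilon$, and its foot lies at distance $\theta\cos\epsilon$ from the origin. So we apply (1) with $t=\theta\cos\epsilon$, which puts the sample within $\delta$ of the foot. Pythagoras' theorem gives Lemma 3. By Lemma 2, the attacked point cloud then lies in the ball that Lemma 1 certifies around that sample.

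### 4.3. A Smaller Threshold

**Corollary 1.** *Theorem 1 remains true if (3) is replaced by $r_j>\rho\,\|x\|_2$ for every $j$.*

## 5. Comparison with Earlier Arguments

**The original proof.** Table 1 sets the two proofs side by side.

*Table 1. The proof in Chu et al. (2022, Appendix B.2) and the present proof.*

| Step | Chu et al. | This paper |
|---|---|---|
| Comparing two rotations | Formula for the angle $\theta'$ of their composition, then a chord bound | One derivative |
| Using the net | Three trigonometric estimates for $\cos(\theta'/2)$, then $\arccos(1-s)\le\frac\pi2\sqrt s$ | One completed square, and the triangle inequality if $\epsilon>\pi/2$ |
| Smoothing | Quoted from Li et al. (2021) | Proved in Appendix A |
| Samples with $\theta_j>R$ | Outside the computation | Covered |
| Equality in (3) | The quoted result assumes strict inequality | Covered, since $\sqrt8<\pi$ |

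**The Hartley–Kahl inequality alone.** One could combine Lemma 2 with the obvious choice $t=\theta$ in (1). The triangle inequality then gives the error $\delta+\epsilon R$, which exceeds the constant in (3) when $\delta=\epsilon R/2>0$. The law of cosines gives the squared error $\delta^2+\theta\theta_j\epsilon^2$. This suffices if $\theta_j\le R$. In general it only gives $\delta^2+R(R+\delta)\epsilon^2$, which is too large when, for example, $\delta=R>0$ and $\epsilon=\pi/2$. The choice $t=\theta\cos\epsilon$ removes the cross term $R\delta\epsilon^2$, so no further analysis of it is needed.

**Size of the threshold.** For their grid with resolution parameter $m$, Chu et al. report $\epsilon=\sqrt2/(2m)$ and $\delta=R/(2m)$. With these values, the coefficient of $\|x\|_2$ in (3) is about $1.11\,R/m$. The refined arccosine estimate in their implementation has leading term $R/m$. Corollary 1 gives $\rho\le\frac{\sqrt3}{2}R/m\approx0.87\,R/m$.

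## 6. Conclusion

The general rotation certificate follows from the Gaussian $\ell_2$ certificate, the Lipschitz property of the exponential map, and Pythagoras' theorem. Matching each attack with a sample near the foot of a perpendicular shortens the proof, covers all nets allowed by the statement, and lowers the required margin.

## A. Proof of Lemma 1: Gaussian Smoothing

*Proof.* Put $h=(u'-u)/\sigma$ and $s=\|h\|_2$. The case $s=0$ is the hypothesis, so let $s>0$. We claim that for measurable $f:\mathcal X\to[0,1]$ and $c\in\mathbb R$,

$$\mathbb E f(\xi)\ge\Phi(c)\quad\Longrightarrow\quad\mathbb E f(\xi+h)\ge\Phi(c-s). \tag{4}$$

The law of $\xi+h$ has density $L(w)=e^{\langle h,w\rangle-s^2/2}$ with respect to the law of $\xi$. Let $S=\{w:\langle h,w\rangle\le cs\}$ and $\lambda=e^{cs-s^2/2}$. The functions $f-\mathbf 1_S$ and $L-\lambda$ are both nonpositive on $S$ and both nonnegative off $S$. Also $\mathbb P(\xi\in S)=\Phi(c)$ and $\mathbb P(\xi+h\in S)=\Phi(c-s)$. Hence

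$$0\le\mathbb E\big[(f-\mathbf 1_S)(\xi)\,(L(\xi)-\lambda)\big]=\big(\mathbb Ef(\xi+h)-\Phi(c-s)\big)-\lambda\big(\mathbb Ef(\xi)-\Phi(c)\big),$$

which proves (4).

By hypothesis, there are real numbers $a\le\Phi^{-1}(p_A)$ and $b\ge\Phi^{-1}(p_B)$ with $a-b>2s$. Fix $y\ne y_A$. Apply (4) to $f(w)=p(y_A|u+\sigma w)$ with $c=a$, and to $f(w)=1-p(y|u+\sigma w)$ with $c=-b$. This gives

$$q(y_A|u')\ge\Phi(a-s)>\Phi(b+s)\ge q(y|u').\qquad\square$$

## B. Proofs for General Rotations

### B.1. Proof of Lemma 2: From Rotations to Vectors

*Proof.* Let $v=\theta k$, $w=\theta'k'$ and $p\in\mathbb R^3$. The curve $\gamma(t)=e^{t[v]}e^{(1-t)[w]}p$, $0\le t\le1$, runs from $e^{[w]}p$ to $e^{[v]}p$. Its velocity is

$$\gamma'(t)=e^{t[v]}\,[v-w]\,e^{(1-t)[w]}p.$$

Both exponentials are orthogonal, and $[v-w]$ is the cross product with $v-w$. So the speed is at most $\|v-w\|_2\|p\|_2$, and therefore $\|e^{[v]}p-e^{[w]}p\|_2\le\|v-w\|_2\|p\|_2$. Squaring and summing over the points of $x$ proves the lemma. $\square$

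### B.2. Proof of Lemma 3: Choosing the Sample

*Proof.* If $\epsilon\le\pi/2$, apply (1) to the axis $k$ and to $t=\theta\cos\epsilon\in[0,R]$. The resulting sample satisfies $k\cdot k_j\ge\cos\epsilon$ and $|\theta_j-\theta\cos\epsilon|\le\delta$. Since $\theta\theta_j\ge0$,

$$\|\theta k-\theta_jk_j\|_2^2\le\theta^2+\theta_j^2-2\theta\theta_j\cos\epsilon=(\theta_j-\theta\cos\epsilon)^2+\theta^2\sin^2\epsilon\le\rho^2.$$

Moreover $\rho^2\le2\delta^2+\epsilon^2R^2$, because $0\le\sin\epsilon\le\epsilon$.

If $\epsilon>\pi/2$, apply (1) with $t=0$. Then $\|\theta k-\theta_jk_j\|_2\le\theta+\theta_j\le R+\delta=\rho$. Moreover $\rho^2\le2\delta^2+2R^2\le2\delta^2+\epsilon^2R^2$. $\square$

### B.3. Proof of Theorem 1 and Corollary 1: Certifying General Rotations

*Proof.* Fix $z\in S^2\times[0,R]$ and take $j$ from Lemma 3. By Lemma 2,

$$\|\phi(x,z)-\phi(x,z_j)\|_2\le\rho\,\|x\|_2.$$

The right side is less than $r_j$. In Corollary 1, this is the hypothesis. In Theorem 1, it is clear if $r_j=\infty$. Otherwise $0<r_j<\infty$ by (2), and Lemma 3 together with (3) gives

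$$\rho\,\|x\|_2\le\sqrt{2\delta^2+\epsilon^2R^2}\,\|x\|_2\le\frac{\sqrt8}{\pi}\,r_j<r_j.$$

Lemma 1, with $u=\phi(x,z_j)$ and $u'=\phi(x,z)$, now shows that $q(y_A|\phi(x,z))>q(y|\phi(x,z))$ for every $y\ne y_A$. $\square$
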